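\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\diag}{\operatorname{diag}}

\title{Multivariate Polynomial Interpolation Below $N\log N$\\ in Exact Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial interpolation problem (PIP) asks for $N=\binom{m+n}{m}$ generic nodes in $\R^m$ and for the coefficients of the polynomial of degree at most $n$ that matches a given function there. Hecht, Cheeseman, Hoffmann and Sbalzarini solved it in time $\Oc(N^2)$ with storage $\Oc(mN)$. Methods that treat one variable at a time need $\Oc(N\log N)$ operations. We solve the PIP in time $\Oc\big(N\min\{1+n/m,\sqrt m\}\log^{\gamma}(n+2)\big)$ with storage $\Oc(N)$, where $\gamma$ is an absolute constant. For $n=\Oc(m)$ this is $N(\log\log N)^{\Oc(1)}$. Together with a recent convolution algorithm of OpenAI, it gives time $\Oc(N(\log N)^{1-\delta})$ for all $m$ and $n$, with a very small absolute $\delta>0$. The nodes lie on a geometric grid and are enumerated rather than stored. The bounds assume exact arithmetic with roots of unity available. The constants are very large, and numerical stability is not claimed.
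\end{abstract}

\section{Introduction}

The polynomials of degree at most $n$ in $m$ variables form a space of dimension $N=N(m,n):=\binom{m+n}{m}$. A set of $N$ nodes is \emph{generic} if no non-zero polynomial of this space vanishes on it. We study the following problem from \cite{HCHS}.

\begin{problem}[PIP]
Given $m,n\ge1$ and $f:\R^m\to\R$, choose a generic set $P\subseteq\R^m$ and compute the monomial coefficients of the polynomial $Q$ with $\deg Q\le n$ and $Q|_P=f|_P$.
\end{problem}

The main theorem of Hecht, Cheeseman, Hoffmann and Sbalzarini \cite{HCHS} gives time $\Oc(N^2)$ and storage $\Oc(mN)$. Much smaller operation counts are known. Canny, Kaltofen and Lakshman \cite{CKL} obtain $\Oc(N\log^2N)$ when the FFT is available. Van der Hoeven and Schost \cite{vdHS} interpolate on downward closed subsets of grids by univariate transforms along the grid lines. The fast Newton transform \cite{HH} and the algorithm of \cite{FKW} also treat one variable at a time. On a geometric grid, each line costs $\Oc(1)$ convolutions \cite{BS}. Summing over the lines with at least two nodes gives
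\begin{equation}\label{old}
\Oc\big(N\min\{m,n\}\log(2+n/m)\big)\subseteq\Oc(N\log N)
\end{equation}
arithmetic operations. For the different problem in which the nodes are prescribed, see \cite{Moh}.

In 2026, OpenAI \cite{OAI} showed that Fourier transforms and convolutions of length $d$ take time $\Oc(d(\log d)^{1-\delta_0})$ with $\delta_0=10^{-13}$. The saving has since been improved, see for instance \cite{YL}. Faster convolution reduces the logarithmic factor in \eqref{old}, but it leaves the factor $\min\{m,n\}$. For $m=n$ the count remains of order $N\log N$. Fast algorithms for full Kronecker powers, such as the one in \cite{OAI}, do not apply directly either, because the simplex of exponents is exponentially smaller than the box containing it.

We replace the factor $\min\{m,n\}$ by $\min\{1+n/m,\sqrt m\}$, up to powers of $\log n$. To this end we cut the Vandermonde system into subset-sum transforms on Hamming balls, and we reduce these to sums over the edges of full cubes. Neither reduction enlarges the arrays by more than a constant factor.

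Several ingredients have earlier sources. Simulating a shallow computation by commutators goes back to Barrington \cite{Bar} and to Ben-Or and Cleve \cite{BC}. Saving work by treating many inputs together goes back to Uhlig \cite{Uhl}. The construction in \cite{OAI} sends many signals through shared wires and cancels the cross terms on side wires, and it factors Toeplitz matrices in place using borrowed coordinates. Lemmas \ref{network} and \ref{toeplitz} use these two ideas in different forms. The preprint \cite{DS}, which builds on a 2026 work cited there as [Alm26b], speeds up sparse maps through the adjacency operator of a cube and also uses commutators. We have not compared those bounds with ours, and we claim no priority for Section \ref{sums} or for the case of the full cube in Section \ref{balls}. Our contribution is the passage to the truncated index sets of the PIP and the resulting interpolation bound.

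\subsection{Outline}
Section \ref{main} states the result. Section \ref{vander} introduces the nodes and factors their Vandermonde matrix, and Section \ref{special} treats small degree and small dimension. Section \ref{sums} gives fast circuits for sums of commuting matrices, which Section \ref{balls} transfers to Hamming balls. Section \ref{general} proves the main theorem. Sections \ref{alg}--\ref{conc} summarize the algorithm, give an application and list open problems.

\section{Main Result}\label{main}

We use the model of \cite{OAI}. Exact complex field operations, producing a specified root of unity, and operations on integer addresses of $\Oc(\log N)$ bits have unit cost. Preparing constants and computing addresses count towards the runtime. As in \cite{HCHS}, evaluating $f$ has unit cost. A list of all nodes would have $mN$ entries, so the algorithm instead moves one vector through the nodes and evaluates $f$ on the way. Throughout, we write
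\[
\lg x:=\log_2(x+2),\qquad \Delta(m,n):=\{\alpha\in\N^m:|\alpha|\le n\},\qquad q:=1/2,
\]
where $0\in\N$ and $|\alpha|=\alpha_1+\dots+\alpha_m$.

\begin{theorem}[Main Result]\label{mainT}
There are absolute constants $\gamma,\delta>0$ such that the following holds for all $m,n\ge1$. The set $P=\{(q^{\alpha_1},\dots,q^{\alpha_m}):\alpha\in\Delta(m,n)\}$ is generic, and the PIP on $P$ can be solved deterministically
\begin{enumerate}
\item[i)] in time $\Oc\big(N\min\{1+n/m,\sqrt m\}\lg^\gamma n\big)$, with storage $\Oc(N)$;
\item[ii)] in time $\Oc\big(N(\log N)^{1-\delta}\big)$, with storage $\Oc(N)$ if $m\ge2$.
\end{enumerate}
The same bounds hold for evaluating a polynomial of degree at most $n$ on $P$.
\end{theorem}

Part (i) does not rely on the recent results mentioned above. Part (ii) uses the convolution bound of \cite{OAI} when $n$ is very large compared with $m$. Since $N\ge2^{\min\{m,n\}}$, part (i) has the following consequence.

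\begin{corollary}\label{cor}
Fix $C\ge1$ and let $N\to\infty$. If $n\le Cm\lg^Cm$, the PIP can be solved in time $N(\log\log N)^{\Oc(1)}$. If $n\le m^C$, it can be solved in time $N\sqrt{\log N}\,(\log\log N)^{\Oc(1)}$.
\end{corollary}

There are $N$ coefficients to write, so the first bound is optimal up to a power of $\log\log N$. The gain over line-by-line methods concerns the case in which both $m$ and $n$ grow. If either is bounded, we obtain nothing beyond \eqref{old} combined with fast convolution.

\section{Geometric Vandermonde Systems}\label{vander}

The material of this section is classical, cf.\ \cite{BS,vdHS}. Put
\[
\varphi_a=\prod_{i=1}^a(q^i-1),\qquad \omega_j(x)=\prod_{i=0}^{j-1}(x-q^i),
\]
and let $T$ be the unit lower triangular Toeplitz matrix with $T_{aj}=1/\varphi_{a-j}$ for $a\ge j\ge0$. By Euler's identity, $T^{-1}$ is the lower triangular Toeplitz matrix with first column $\big((-1)^aq^{a(a-1)/2}/\varphi_a\big)_{a\ge0}$. We have
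\begin{equation}\label{newton}
\omega_j(q^a)=\varphi_a\,T_{aj}\,q^{j(j-1)/2},\qquad
x^a=\sum_{j\le a}\frac{\varphi_a}{\varphi_j\varphi_{a-j}}\,\omega_j(x),
\end{equation}
where the second identity is a form of the $q$-binomial theorem. Setting $x=q^b$ gives $(q^{ab})_{a,b}=\Phi\, T\,\Psi\, T^\top\Phi$ with $\Phi=\diag(\varphi_a)$ and $\Psi=\diag(q^{j(j-1)/2}/\varphi_j)$.

For a matrix $M$ and a simplex $\Delta=\Delta(k,d)$, let $M_\Delta$ be the matrix with entries $\prod_iM_{\alpha_i\beta_i}$, $\alpha,\beta\in\Delta$. Since $\Delta$ is downward closed, $(MM')_\Delta=M_\Delta M'_\Delta$ whenever $M$ is lower triangular or $M'$ is upper triangular. This proves the following.

\begin{lemma}\label{factor}
For $\Delta=\Delta(m,n)$, the Vandermonde matrix $V=(q^{\langle\alpha,\beta\rangle})_{\alpha,\beta\in\Delta}$ of $P$ satisfies
\[
V=\Phi_\Delta\,T_\Delta\,\Psi_\Delta\,T_\Delta^\top\,\Phi_\Delta .
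\]
In particular $V$ is regular and $P$ is generic.
\end{lemma}

We call $T_\Delta$, its inverse and their transposes the \emph{triangular transforms} on $\Delta$. Each is a product of $m$ commuting factors, one for each variable. For a group of $k$ variables, fixing all other coordinates splits $\Delta(m,n)$ into \emph{fibers} $\Delta(k,d)$. The factors belonging to the group act on each fiber as the corresponding triangular transform.

We encode a multi-index of degree $e$ in $k$ variables as a word $0\le w_1\le\dots\le w_e<k$ listing its variables with multiplicity. Its \emph{rank} among the multi-indices of degree $e$ is $\sum_t\binom{w_t+t-1}{t}$. The required binomial coefficients fill a table of size $\Oc(mn)\subseteq\Oc(N)$. A depth-first traversal that appends and removes letters visits all of $\Delta(m,n)$ in $\Oc(N)$ steps. Each step updates the rank, the node and the entries of $\Phi_\Delta$ and $\Psi_\Delta$ in constant time.

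\section{Special Cases}\label{special}

\subsection{Small Degree}

\begin{proposition}\label{direct}
The triangular transforms on $\Delta(k,d)$ take time $\Oc((d+1)^2N(k,d))$ and storage $\Oc(N(k,d))$.
\end{proposition}

\begin{proof}
The factor of the variable $i$ has unit diagonal. Its other non-zero entries link $\alpha$ and $\alpha-ae_i$, where $\alpha\in e_i+\Delta(k,d-1)$ and $1\le a\le\alpha_i$. All factors together have $\sum_\alpha|\alpha|\le dN(k,d)$ such entries. The addresses for each of them take time $\Oc(d)$.
\end{proof}

\subsection{Small Dimension}

\begin{proposition}\label{lines}
Let $\mu\ge1$, and suppose that convolutions of every length $e\le n+1$ take time $\Oc(e\mu)$. Then interpolation and evaluation on $P$ take time $\Oc\big(mN(\mu+m^2/(m+n))\big)$. The storage is $\Oc(N)$ plus the workspace of one convolution.
\end{proposition}

\begin{proof}
Sampling $f$ and applying the diagonal factors take time $\Oc(mN)$. For each variable, a triangular transform needs one convolution on each of $N(m-1,n)=mN/(m+n)$ lines, and these lines have total length $N$.

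It remains to locate the lines. Add the slack $n-|\alpha|$ as a coordinate, so that the indices are tuples $(c_0,\dots,c_m)$ with sum $n$. Store such a tuple at the address $\sum_{i=1}^m\binom{s_i+i-1}{i}$, where $s_i=c_0+\dots+c_{i-1}$. If the slack is in position $i-1$ and $\alpha_i$ in position $i$, then only $s_i$ varies along a line in direction $i$. The addresses of a line therefore cost $\Oc(m)$ plus its length. Writing each line back in reverse order moves the slack to position $i$, ready for the next variable. The second triangular transform sweeps in the opposite direction.
\end{proof}

The FFT gives $\mu=\lg n$. The corollary ``Exact convolution and polynomial multiplication'' of \cite{OAI} states that two complex vectors of length $e$ can be convolved deterministically in time $\Oc(e(\log e)^{1-\delta_0})$, with $\delta_0=10^{-13}$, in the model of Section \ref{main} and including all preparation. This gives $\mu=(\lg n)^{1-\delta_0}$.

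\section{Sums of Commuting Matrices}\label{sums}

A \emph{linear circuit} has gates $(x,y)\mapsto ax+by$ with constants $a,b\in\C$. Its size counts gates, inputs and outputs. We write $\cost_R(M)\le s$ if we have constructed a circuit of size at most $Rs$ that applies $M$ to $R$ vectors. Costs add under products and direct sums and, up to a factor $2$, under sums. They do not increase on passing to a submatrix. They at most double when $R$ is increased, since the last batch can be padded with zeros. Transposition changes them by at most a constant factor \cite[Theorem 13.20]{BCS}.

All constructions below are explicit. By enumerating the index sets involved, each circuit and its constants can be written down in time polynomial in $Rs$.

A matrix is \emph{monomial} if each row and each column has exactly one non-zero entry. Fix pairwise commuting monomial matrices $A_1,\dots,A_K$ on $\C^X$, where $X$ is a finite set, and put $A=A_1+\dots+A_K$. A \emph{unit} is a non-zero scalar times a product of integer powers of the $A_i$. Units are monomial and commute with each other.

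Let $D$ be a $Y\times Y$ matrix whose entries are linear combinations of units. It acts on $\C^{Y\times X}$. Let $D^{(i)}$ act on $\C^{Y^p\times X}$ through the $i$-th copy of $Y$ and the common factor $X$, and put
\[
D^{[p]}=D^{(1)}+\dots+D^{(p)} .
\]
Since all entries commute, $D^{(i)}$ and $E^{(i')}$ commute for $i\ne i'$. With $[D,E]=DE-ED$ we therefore have
\begin{equation}\label{lie}
\big[D^{[p]},E^{[p]}\big]=[D,E]^{[p]} .
\end{equation}
We call $D$ a \emph{$b$-star matrix} if its non-zero entries are units and its directed graph is a vertex-disjoint union of stars with at most $b$ leaves each. Either all edges point away from the centers or all edges point towards them. Isolated vertices count as centers.

\begin{lemma}\label{star}
Let $D$ be a $b$-star matrix. Then $D^{[p]}$ can be applied with three applications of a sum of $p(b+1)$ commuting monomial matrices on $\C^{Y^p\times X}$ and $\Oc(|Y|^p|X|)$ further gates.
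\end{lemma}

\begin{proof}
Let $D_0$ be the $0/1$ matrix with the same graph as $D$. Then $D=gD_0g^{-1}$, where $g$ is diagonal with entry $1$ at each center, and with the edge weight or its inverse at each leaf. Hence $D^{[p]}$ is the conjugate of $D_0^{[p]}$ by the monomial matrix $g^{(1)}\cdots g^{(p)}$. It suffices to treat $D_0$.

Let $J$ be block diagonal with an all-ones block on the vertex set of each star, and let $\pi$ permute each of these sets cyclically. Then $J=\sum_{a=0}^bw_a\pi^a$, where $w_a$ acts on a block of size $s$ as the scalar $1/\#\{0\le a'\le b:a'\equiv a \bmod s\}$. So $J^{[p]}$ is a sum of $p(b+1)$ commuting monomial matrices.

Grade $Y^p$ by the number of coordinates that are centers. The matrix $J^{[p]}$ has components of degree $-1$, $0$ and $1$. The matrix $D_0^{[p]}$ is the component of degree $-1$ or $1$, according to the orientation of the stars. We isolate it by splitting the input according to the grade modulo $3$ and applying $J^{[p]}$ to each part.
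\end{proof}

The next lemma computes many copies of $A$ in constant depth, with only $\Oc(K^{2/3})$ vertices per copy.

\begin{lemma}\label{network}
Let $K=c^3$ with $c$ a sufficiently large integer, and let $W=2^cc^{2c-1}$. There are a set $Y=Y_0\sqcup\dots\sqcup Y_{40}$ and $\lceil\sqrt c\,\rceil$-star matrices $D_t$, with edges from $Y_{t-1}$ to $Y_t$, such that
\[
|Y_0|=|Y_{40}|=W,\qquad |Y|=\Oc(c^2W),
\]
and $D_{40}\cdots D_1$ is the matrix $A\cdot I_W$ from $Y_0$ to $Y_{40}$. The underlying graph depends only on $c$.
\end{lemma}

\begin{proof}
Index the summands as $A_{u,j}$ with $1\le u\le c$ and $1\le j\le c^2$, and put $L_u=\sum_jA_{u,j}$. Consider the grid $\{1,\dots,c^2\}^c$, its $c^{2c-1}$ axis-parallel lines, and the incidence matrix $H$ with rows indexed by points and columns by lines. For a point $z$, and for the line $\ell$ through $z$ in direction $s$, put
\[
\tau_u(z)=\prod_{i}A_{u,z_i},\qquad \tau_u(\ell)=\prod_{i\ne s}A_{u,z_i}.
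\]
Let $\Theta_u=\diag(\tau_u(z))_z$ and $\Lambda_u=\diag(\tau_u(\ell))_\ell$. The entry of $H^\top\Theta_uH$ at $(\ell',\ell)$ is $\sum_{z\in\ell\cap\ell'}\tau_u(z)$. Therefore
\[
H^\top\Theta_uH=L_u\Lambda_u+S_u ,
\]
where $S_u$ has zero diagonal.

Distinct lines $\ell,\ell'$ meet exactly when they have different directions $s,s'$ and lie in a common plane with these directions. Their intersection point $z$ then satisfies $\tau_u(z)=\tau_u(\ell')A_{u,z_{s'}}$, and $z_{s'}$ is determined by $\ell$ and $s'$. So $S_u$ factors through the set of planes marked with an ordered pair $(s,s')$ of their directions. The edge from $\ell$ to the plane has weight $A_{u,z_{s'}}$, and the edge from the plane to $\ell'$ has weight $\tau_u(\ell')$. This uses $2(c-1)$ edges per line.

To remove the factors $\Lambda_u$, let $\Gamma_u$ act on $\C^{\{0,1\}^c}$ by flipping bit $u$ of the index $x$ with the sign $(-1)^{x_1+\dots+x_{u-1}}$. These are the usual Jordan--Wigner matrices, and $\Gamma_u\Gamma_{u'}+\Gamma_{u'}\Gamma_u$ equals $2I$ for $u=u'$ and $0$ otherwise. Put
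\begin{align*}
B&=(H^\top\otimes I)\Big(\sum_u\Theta_u\otimes\Gamma_u\Big)(H\otimes I)-\sum_uS_u\otimes\Gamma_u=\sum_uL_u\Lambda_u\otimes\Gamma_u,\\
B'&=\tfrac12\sum_u\Lambda_u^{-1}\otimes\Gamma_u .
\end{align*}
Then $BB'+B'B=\sum_uL_u\,I_W=A\cdot I_W$.

In the first expression for $B$, each factor of the triple product has $c^2W$ edges, and the terms with $S_u$ have fewer than $2c^2W$ edges in total. The matrix $B'$ has $cW$ edges. After padding short paths, $BB'+B'B$ is thus computed by a layered graph of depth $4$ with $\Oc(c^2W)$ edges, with degrees $\Oc(c^2)$, and with units as weights.

Subdivide every edge. Each layer becomes a layer of outgoing stars followed by a layer of incoming stars. Replace each star by a tree of depth $5$ with branching at most $\lceil\sqrt c\,\rceil$, which is possible for large $c$. No level of a tree needs more vertices than the star had leaves. The resulting graph has depth $40$ and $\Oc(c^2W)$ vertices.
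\end{proof}

\begin{theorem}\label{sumT}
There are absolute constants $C_0,\gamma_0>0$ such that every sum $A$ of $K$ commuting monomial matrices on $\C^X$ satisfies $\cost_R(A)=\Oc(|X|\lg^{\gamma_0}K)$ for all $R\ge R(K):=2^{\lceil C_0K\lg K\rceil}$.
\end{theorem}

\begin{proof}
We find $a(K)$ and $r(K)$ such that $\cost_R(A)\le a(K)|X|$ for every instance and every $R\ge r(K)$. For $K$ below a sufficiently large constant, take $a(K)=\Oc(1)$ and $r(K)=1$. Otherwise let $c=\lceil K^{1/3}\rceil$. By splitting one summand into equal parts we may assume that there are $c^3$ summands.

Apply Lemma \ref{network}, and put $E=D_{40}\cdots D_1$ and $p=\lfloor|Y|/(2W)\rfloor=\Oc(c^2)$. Since $(D_t\cdots D_1)D_{t+1}=0$, we have
\[
E=[D_{40},[D_{39},\dots,[D_2,D_1]\dots]].
\]
By \eqref{lie} and Lemma \ref{star}, $E^{[p]}$ can be applied with $\Oc(|Y|^p|X|)$ gates and a bounded number of sums of
\[
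K'=p\,(\lceil\sqrt c\,\rceil+1)=\Oc(K^{5/6})
\]
commuting monomial matrices on $\C^{Y^p\times X}$. For large $K$ we have $K'\le K^{6/7}$.

Consider the tuples in $Y^p$ with one coordinate in $Y_0$ and all others outside $Y_0\cup Y_{40}$. On such a tuple, $E^{[p]}$ applies $A$ and moves that coordinate to its partner in $Y_{40}$. Different tuples have different images. So $E^{[p]}$ has a submatrix consisting of
\[
M=pW(|Y|-2W)^{p-1}\ge\tfrac14\,(1-1/p)^{p-1}|Y|^p\ge |Y|^p/(4e)
\]
independent copies of $A$. Applying $E^{[p]}$ to $r(K')$ vectors, we may take
\[
a(K)=\Oc(a(K')+1),\qquad r(K)=M\,r(K').
\]
The recursion has $\Oc(\log\log K)$ levels, so $a(K)=\Oc(\lg^{\gamma_0}K)$ for some $\gamma_0$. Finally, $\log M\le p\log|Y|=\Oc(c^3\log c)$, which gives $\log r(K)=\Oc(K\lg K)$.
\end{proof}

Taking a single edge for $D$ and a single point for $X$ in Lemma \ref{star} gives the case that we need.

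\begin{corollary}\label{cube}
On functions of the subsets of a $c$-element set, the operator $(Ug)(S)=\sum_{v\in S}g(S\setminus\{v\})$ satisfies $\cost_R(U)=\Oc(2^c\lg^{\gamma_0}c)$ for $R\ge R(2c)$.
\end{corollary}

\section{Subset Sums on Hamming Balls}\label{balls}

Let the ground set have $\kappa$ elements, and let $U_j$ be the block of $U$ from the $(j-1)$-subsets to the $j$-subsets. These two levels may be exponentially smaller than the cube. We show that $U_j$ can still be applied at a cost close to their own size.

\begin{lemma}\label{slice}
For $1\le j\le\kappa$ and $R\ge R(2j)$,
\[
\cost_R(U_j)=\Oc\Big(\Big(\tbinom{\kappa}{j-1}+\tbinom{\kappa}{j}\Big)\lg^{\gamma_0+3}j\Big).
\]
\end{lemma}

\begin{proof}
Taking complements identifies $U_j$ with $U_{\kappa-j+1}^\top$, so we may assume $2j\le\kappa+1$. Split the ground set into $b=\lceil\kappa/j\rceil$ blocks of at most $j$ elements. Add a new vertex to each block, and arrange the block as a binary tree of depth $\Oc(\lg j)$ with the new vertex as its root. Let $\Omega$ be the family of all $j$-subsets of this forest. Then
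\[
|\Omega|\Big/\binom\kappa j=\prod_{i<j}\Big(1+\frac b{\kappa-i}\Big)\le\exp\frac{jb}{\kappa-j+1}\le e^4 .
\]

We define operators on $\C^\Omega$. Let $h_{vw}$ send the basis vector $S$ to $(S\setminus\{w\})\cup\{v\}$ if $w\in S$ and $v\notin S$, and to $0$ otherwise. Let $\sigma_v$ multiply $S$ by $-1$ if $v\in S$ and by $1$ otherwise. Operators that involve disjoint sets of vertices commute. For distinct $u,v,w$, distinguishing the cases $v\notin S$ and $v\in S$ gives
\begin{equation}\label{hop}
[h_{uv},h_{vw}]=\sigma_vh_{uw}.
\end{equation}
Given $g$ on the $(j-1)$-subsets of the ground set, place $g(S)$ at $S\cup\{\rho\}$ for every root $\rho$, and place $0$ elsewhere. Apply $\sum_vh_{v,\rho(v)}$, where $v$ runs through the ground set and $\rho(v)$ is its root. On the sets without roots, the result is $U_jg$.

To apply this sum, define for $s<t$
\[
H_{t,s}=\sum_{v\text{ of depth }t}h_{v,v_s}\prod_{s<i<t}\sigma_{v_i},
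\]
where $v_i$ is the ancestor of $v$ at depth $i$. For $r<s<t$, a path from depth $r$ to depth $s$ and a path from depth $s$ to depth $t$ are disjoint unless they share their vertex at depth $s$. So \eqref{hop} gives $[H_{t,s},H_{s,r}]=H_{t,r}$. By repeated halving, $H_{t,0}$ needs $\Oc(t^2)$ applications of operators $H_{s+1,s}$.

Separating left and right children writes $H_{s+1,s}$ as two sums, each over disjoint parent--child pairs. Consider one of them. Fix the part of $S$ outside its pairs, and fix the number of elements of $S$ in each pair. The sets with these data form a full cube, whose dimension $c\le j$ is the number of pairs containing exactly one element. On this cube the sum is the operator of Corollary \ref{cube}. Hence $\cost_R(H_{s+1,s})=\Oc(|\Omega|\lg^{\gamma_0}j)$.

Finally, let $\chi_t$ be the diagonal matrix whose entry at $S$ is the product of the signs $\sigma_{v_i}(S)$ over all $v\in S$ of depth $t$ and all $0<i<t$. A move from depth $0$ to depth $t$ does not change the depths in between. Therefore $\chi_tH_{t,0}\chi_t=\sum_{v\text{ of depth }t}h_{v,\rho(v)}$. Summing over the $\Oc(\lg j)$ depths proves the lemma.
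\end{proof}

Let $\mathcal B_j$ be the family of subsets with at most $j$ elements. The \emph{trimmed zeta transform} \cite{trim} on $\mathcal B_j$ is $(Z_jg)(S)=\sum_{S'\subseteq S}g(S')$.

\begin{proposition}\label{zeta}
For $0\le j\le\kappa$ and $R\ge R(2j)$,
\[
\cost_R(Z_j)=\Oc\Big(\lg^{\gamma_0+3}j\cdot\min\Big\{\sum_{S\in\mathcal B_j}(1+j-|S|),\ (1+\sqrt\kappa)\,|\mathcal B_j|\Big\}\Big).
\]
\end{proposition}

\begin{proof}
On $\mathcal B_j$ we have $Z_j=\sum_{t\le j}U^t/t!$. Horner's rule sets $g_j=g$ and $g_{t-1}=g+Ug_t/t$, and ends with $g_0=Z_jg$. The function $g_t$ is needed only on $\mathcal B_{j-t}$. By Lemma \ref{slice}, the cost is $\Oc(\lg^{\gamma_0+3}j)$ times
\[
\sum_{i\le j}|\mathcal B_i|=\sum_{S\in\mathcal B_j}(1+j-|S|).
\]
This is the first bound.

For $1\le i\le\kappa/2-\sqrt\kappa$ we have $\binom\kappa{i-1}\le(1-2/\sqrt\kappa)\binom\kappa i$, and hence $|\mathcal B_{i-1}|\le(1-2/\sqrt\kappa)|\mathcal B_i|$. For $j\le\kappa/2$ this gives $\sum_{i\le j}|\mathcal B_i|=\Oc((1+\sqrt\kappa)|\mathcal B_j|)$, which is the second bound.

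If $j>\kappa/2$, then $|\mathcal B_j|\ge2^{\kappa-1}$, so it suffices to apply $Z_\kappa$. Call a set \emph{small} if it has at most $\kappa/2$ elements and \emph{large} otherwise. Index the large sets by their complements, which are small, and put $Z=Z_{\lfloor\kappa/2\rfloor}$. The block of $Z_\kappa$ from small to small sets is $Z$. The block from large to large sets is a submatrix of $Z^\top$, and the block from large to small sets is zero. For $S'$ small and $S$ large we use inclusion--exclusion as in \cite{halves}: the indicator of $S'\subseteq S$ equals $\sum_{F\subseteq S'\cap S^c}(-1)^{|F|}$. So the last block is a submatrix of $Z\diag((-1)^{|F|})Z^\top$. Four applications of $Z$ or $Z^\top$ thus suffice.
\end{proof}

\section{Solution of the General PIP}\label{general}

We call a matrix $I+B$ \emph{elementary} if there is an $r\ge1$ such that every non-zero entry of $B$ leads from an index $a$, its \emph{source}, to the index $a+r$, its \emph{target}, and no index is both a source and a target. The inverse $I-B$ is then elementary too. Raising the index makes these matrices compatible with truncation to a simplex, and the common step $r$ will make the truncated pieces Hamming balls.

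\begin{lemma}\label{toeplitz}
For $\nu\ge1$, the leading $2^\nu\times2^\nu$ block of $T$ is a product of $\Oc(\nu^6)$ elementary matrices, which can be computed in time $2^{\Oc(\nu)}$.
\end{lemma}

\begin{proof}
Let $T_h$ be the leading block of order $h$. Since $T$ is Toeplitz,
\[
T_{2h}=\begin{pmatrix}I&0\\X_h&I\end{pmatrix}\begin{pmatrix}T_h&0\\0&T_h\end{pmatrix}
\]
for a suitable $X_h$. A direct sum of copies of one elementary matrix is elementary. It therefore suffices to split the first factor into $\Oc(\nu^5)$ elementary matrices, for each power of two $h<2^\nu$.

By \eqref{newton}, up to diagonal scalings, $X_h$ maps the values of a polynomial of degree less than $h$ at $q^0,\dots,q^{h-1}$ to its values at $q^h,\dots,q^{2h-1}$. By Lagrange's formula this map has entries $\omega_h(q^a)/((q^a-q^b)\,\omega_h'(q^b))$. Hence
\[
(X_h)_{ab}=\frac{u_av_b}{q^{a-b}-1}\qquad(0\le b<h\le a<2h)
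\]
for suitable scalars $u_a,v_b$. So $X_h$ is a Toeplitz matrix up to diagonal scalings.

Let $\varrho$ be the least power of two with $\varrho\ge4\nu+4$. Index the entries of $X_h$ by $s=h-1-b$ and $t=a-h$. Split the region $\max\{s,t\}<\varrho$ into single entries. For each power of two $w\ge1$ with $2\varrho w\le h$, split the region $\varrho w\le\max\{s,t\}<2\varrho w$ into $3\varrho^2$ squares of side $w$. This gives $\Oc(\nu^3)$ pieces $F$, which we regard as matrices of order $2h$. The product of any two pieces is zero, so the matrix to be factored is $\prod_F(I+F)$. If $F$ is a single entry, then $I+F$ is elementary.

Now let $F$ be one of the squares of side $w$. At least $\varrho w$ indices lie strictly between its interval of sources and its interval of targets. Embed its Toeplitz part in a circulant of order $2w$, and diagonalize the circulant by the radix-two FFT. The two bit-reversal permutations only reorder the diagonal factor. Thus $F=F_p\cdots F_1$ with $p\le2\nu+3$, where the intermediate spaces have dimension $2w$ and each $F_i$ has at most three non-zero diagonals.

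Since $2w(p-1)\le\varrho w$, we can place the intermediate spaces, in order, on disjoint intervals of the gap. Each $F_i$ then leads from one interval to a later one, so $I+F_i$ is a product of at most three elementary matrices. If $B$ leads from a first interval to a second, and $B'$ from the second to a third, then
\[
(I+B')(I+B)(I+B')^{-1}(I+B)^{-1}=I+B'B .
\]
By repeated halving, $I+F$ is a product of $\Oc(p^2)=\Oc(\nu^2)$ elementary matrices.
\end{proof}

\begin{proposition}\label{simplex}
Let $k\ge1$, $d\ge0$ and $R\ge R(2\min\{k,d\})$. Every triangular transform $M$ on $\Delta(k,d)$ satisfies
\[
\cost_R(M)=\Oc\Big(\lg^{\gamma_0+9}d\cdot\min\Big\{\sum_{\beta\in\Delta(k,d)}(1+d-|\beta|),\ \sqrt k\,N(k,d)\Big\}\Big).
\]
\end{proposition}

\begin{proof}
Put $\Delta=\Delta(k,d)$. By Lemma \ref{toeplitz}, $T_\Delta$ and $T_\Delta^{-1}$ are products of $\Oc(\lg^6d)$ matrices $(I+B)_\Delta$ with $I+B$ elementary. Consider one of them, with step $r$.

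Let $\alpha\in\Delta$ have no coordinate that is a target. Let $\mathcal I$ be the set of those $i$ for which $\alpha_i$ is a source, and put $j=\min\{|\mathcal I|,\lfloor(d-|\alpha|)/r\rfloor\}$. As $\alpha$ varies, the sets
\[
\Big\{\beta=\alpha+r\sum_{i\in S}e_i\ :\ S\subseteq\mathcal I,\ |S|\le j\Big\}
\]
partition $\Delta$, and $(I+B)_\Delta$ is block diagonal with respect to this partition. Its entry from $S'$ to $S$ is $\prod_{i\in S\setminus S'}B_{\alpha_i+r,\alpha_i}$ if $S'\subseteq S$, and $0$ otherwise. So each block is a diagonal conjugate of $Z_j$ on the ground set $\mathcal I$.

We have $|\mathcal I|\le k$, $j\le\min\{k,d\}$ and $j-|S|\le d-|\beta|$. Summing Proposition \ref{zeta} over the blocks and the factors proves the bound for $T_\Delta^{\pm1}$. Transposition gives the other two cases.
\end{proof}

Proposition \ref{simplex} concerns many vectors at once, and it does not count the construction of the circuit. We remove both restrictions by applying it to a small group of variables, whose fibers supply the vectors.

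\begin{proof}[Proof of Theorem \ref{mainT}]
By Lemma \ref{factor}, $P$ is generic, and each of $V$ and $V^{-1}$ consists of three diagonal factors and two triangular transforms.

\emph{Part (i).} Put $t=2\lceil\lg n\rceil$ and $G=C_1\lceil\lg n\rceil$, where $C_1$ is a large integer constant chosen below. If $n$ is below a constant depending on $C_1$, Proposition \ref{direct} gives time $\Oc(N)$. If $m<Gt$, Proposition \ref{lines} with the FFT gives time $\Oc(N\lg^4n)$. We may therefore assume $m\ge Gt$ and $n\ge G(t+1)$. Split the variables into $G$ groups whose sizes differ by at most one. Every group size $k$ satisfies $t\le k\le2m/G$.

\emph{Addresses.} Describe $\alpha$ by the degree $d_g$ and the rank $\rho_g$ of its part in each group $g$, and order these descriptions lexicographically. Let $k_g$ be the size of group $g$, let $m_g$ be the number of variables in later groups, and put $s_g=n-d_1-\dots-d_{g-1}$. The position of $\alpha$ is
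\[
\sum_{g=1}^G\Big(\rho_g\,N(m_g,s_g-d_g)+\sum_{e<d_g}N(k_g-1,e)\,N(m_g,s_g-e)\Big).
\]
The inner sums can be tabulated in time $\Oc(Gn^2)\subseteq\Oc(N)$. After that, an address takes time $\Oc(G)$. Hence we can sample $f$, apply a diagonal factor, or list all fibers of one group in time $\Oc(GN)$.

We apply a triangular transform one group at a time. Put
\[
d_*=\lceil8n/G\rceil+t\le9n/G,
\]
and call a fiber $\Delta(k,d)$ \emph{heavy} if $d>d_*$ and \emph{light} otherwise.

\emph{Heavy fibers.} Choose $\alpha\in\Delta(m,n)$ uniformly and add the slack as a coordinate. The parameter $d$ of the fiber of $\alpha$ is then a sum of $k+1$ of the $m+1$ parts of a uniform weak composition of $n$. It has a beta-binomial distribution, with factorial moment
\[
\mathbb E\prod_{i<t}(d-i)=\prod_{i<t}(n-i)\frac{k+1+i}{m+1+i}\le\Big(\frac{2kn}{m}\Big)^t\le\Big(\frac{4n}G\Big)^t .
\]
By Markov's inequality, the heavy fibers contain at most $2^{-t}N\le N/(n+2)^2$ indices. Proposition \ref{direct} treats all of them in time $\Oc(N)$.

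\emph{Light fibers.} Put $R=R(2\min\{k,d_*\})$, and construct the circuit of Proposition \ref{simplex} for every $d\le d_*$. Since $k,d_*\le N(k,d_*)$, this takes time and space $\Oc((R\,N(k,d_*))^{c_0})$ for an absolute constant $c_0$. From $\min\{k,d_*\}\le9\min\{m,n\}/G$ and $N\ge2^{\min\{m,n\}}$ we get
\[
\log R=\Oc(C_1^{-1}\log N).
\]
For $i=\lfloor G/9\rfloor$, the product of $i$ copies of $\Delta(k,d_*)$ embeds in $\Delta(m,n)$, so $N(k,d_*)\le N^{1/i}$. We fix $C_1$ so large that the construction takes time and space $\Oc(\sqrt N)$.

Now list the fibers, and collect the light ones in one buffer for each $d$. Run the corresponding circuit whenever a buffer holds $R$ fibers. At the end, pad the remaining buffers with zeros and run them, at total cost $\Oc(\sqrt N)$.

If $\beta$ is the part of $\alpha$ in the group, then $d-|\beta|=n-|\alpha|$. Moreover
\[
\sum_{\alpha\in\Delta(m,n)}(1+n-|\alpha|)=N(m+1,n)\le(1+n/m)\,N .
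\]
By Proposition \ref{simplex}, the full batches therefore take time
\[
\Oc\big(N\min\{1+n/m,\sqrt m\}\lg^{\gamma_0+9}n\big).
\]
Summing over the $G$ groups proves the time bound with $\gamma=\gamma_0+10$. The array, the tables, the circuits, the buffers and one heavy fiber occupy $\Oc(N)$ cells.

\emph{Part (ii).} Put $L=\log_2N$. If $n<m^2$, Corollary \ref{cor} gives time $\Oc(NL^{3/4})$. Let $n\ge m^2$. Then $N\ge(1+n/m)^m\ge(1+\sqrt n)^m$, so $m\lg n=\Oc(L)$. If $\lg^\gamma n\le L^{1/4}$, part (i) again gives time $\Oc(NL^{3/4})$. Otherwise we use Proposition \ref{lines} with the convolution of \cite{OAI}, which takes time
\[
\Oc\big(mN(\lg n)^{1-\delta_0}\big)\subseteq\Oc\big(NL^{1-\delta_0/(4\gamma)}\big).
\]
So we may take $\delta=\delta_0/(4\gamma)$. The number of cells used by one convolution is bounded by its runtime $\Oc(n\lg n)$, which is $\Oc(N)$ for $m\ge2$.
\end{proof}

\section{Algorithm}\label{alg}

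Outside the special cases of Section \ref{special}, the solver of Theorem \ref{mainT}(i) proceeds as follows.
\begin{enumerate}
\item Split the variables into $\Oc(\lg n)$ groups, and prepare the address tables and the circuits for the light fibers.
\item Traverse $P$, sample $f$, and multiply the samples by $\Phi_\Delta^{-1}$.
\item Apply $T_\Delta^{-1}$ group by group. Light fibers pass through the circuits in batches, and heavy fibers are treated directly.
\item Multiply by $\Psi_\Delta^{-1}$, apply $(T_\Delta^\top)^{-1}$ as in step 3, and multiply by $\Phi_\Delta^{-1}$.
\end{enumerate}
The entry with index $\alpha$ is then the coefficient of $x^\alpha$ in $Q$.

\section{Applications}

Theorem \ref{mainT} covers evaluation as well as interpolation. Let $Q_1,Q_2$ be polynomials in $m$ variables with $\deg Q_1+\deg Q_2\le n$. Their product is obtained by two evaluations on $P$, $N$ multiplications and one interpolation, so it can be computed within the bounds of the theorem. For $n=\Oc(m)$ this takes time $N(\log\log N)^{\Oc(1)}$, where $N=N(m,n)$ is the size of the dense output.

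\section{Discussion and Conclusions}\label{conc}

\subsection{Summary}
Compared with \cite{HCHS}, the storage drops from $\Oc(mN)$ to $\Oc(N)$, with the nodes enumerated instead of listed. Compared with \eqref{old}, the runtime drops by a power of $\log N$ uniformly in $m$ and $n$, in the sense of Theorem \ref{mainT}(ii). When $m$ and $n$ are proportional, the whole factor $\log N$ is replaced by a power of $\log\log N$.

\subsection{Generalizations}
Proposition \ref{simplex} uses the matrix $T$ only through Lemma \ref{toeplitz}. It therefore holds, with a different exponent of $\lg d$, for any triangular matrix that is a product of $\lg^{\Oc(1)}d$ elementary matrices. The ratio $q=1/2$ can be replaced throughout by any positive $q\ne1$.

\subsection{Remaining Problems}
Our result concerns exact arithmetic. Geometric nodes are badly conditioned at high degree, and the constants in Theorem \ref{sumT} rule out practical use of the circuits as they stand. We therefore report no experiments and make no claim about numerical accuracy, which was a second aim of \cite{HCHS}. We do not know whether time $\Oc(N)$ is possible for $m=n$, whether the factor $\sqrt m$ can be removed when $n$ is much larger than $m$, or whether similar bounds can be reached by a numerically stable algorithm.

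\end{document}
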